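# A SHORT PROOF OF FAST ACCESS TO ALL GRADIENTS

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Let $F$ be the maximum of $N<d$ affine functions and the barrier $d^5\|Ax\|_\infty-1$ on the unit ball of $\mathbb R^d$. We give a short proof of the main result of Yu's draft [Yu], under the assumptions and normalizations used there. Briefly, the projections of the $N$ gradients onto $\mathrm{Ker}(A)$ are nearly orthogonal and not too short, the offsets of the affine functions are distinct and close together, and $A$ has rows of norm $O(\sqrt d)$ with $\sigma_{\min}(A)=\Omega(1)$. Then an algorithm storing $O(d)$ real numbers finds, in $O(Nd^2\log^2d/\sigma_{\min}^2(A))$ queries, a stepping point $x_s$ from which exactly $N$ queries return all $N$ gradients.

Our algorithm differs from Yu's. It solves two diagonally dominant linear systems, after which any prescribed gradient costs one query. For the random functions of Marsden et al. with $N\ge2$, our assumptions hold with high probability and the initialization takes $O(Nd\log d)$ queries.

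## 2. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball in $\mathbb R^d$, and $\|\cdot\|_\infty$ for the maximum norm. For $A\in\mathbb R^{p\times d}$ with $p<d$, put $\sigma=\sigma_{\min}(A)$, and let $\Pi$ be the orthogonal projection onto $\mathrm{Ker}(A)$. The matrix with rows $v_1,\dots,v_N$ is $V$, and $w_i=\Pi v_i$. A point of the grid $d^{-7}\mathbb Z^d$ nearest to $x$ is denoted $\mathrm{rd}(x)$.

All statements are for sufficiently large $d$. The terms $O(\cdot)$ and $o(\cdot)$ are uniform in the indices, input vectors and number of rounds. Arithmetic is exact, as in [Yu].

## 3. Theories and proofs

Let $f_i(x)=\langle v_i,x\rangle-\gamma_i$, where the offsets $\gamma_i$ are distinct and have maximum $\gamma_{\max}$. We study

$$F(x)=\max\Big\{\max_{i\le N}f_i(x),\ d^5\|Ax\|_\infty-1\Big\},\qquad x\in\mathbb B. \tag{3.1}$$

A query at $x\in\mathbb B$ returns $F(x)$ and the gradient of an affine piece attaining it, with ties broken arbitrarily. This gradient is either some $v_i$, or $\pm d^5a$ for a row $a$ of $A$.

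Let $l_F\le\max_if_i\le u_F$ on $\mathbb B$. Throughout, $\|v_i\|=O(1)$, the rows of $A$ have norm $O(\sqrt d)$, and $1+l_F$ and $1+u_F$ are positive and of constant order. The first normalization is explicit in [Yu]. The others are implicit in its projection cost and error estimates. Put $\rho=(1+l_F)/(1+u_F)\le1$.

**Assumption 1.** *For some positive constants $r$ and $\alpha$:*

(a) *$\|w_i\|\ge\nu$ for all $i$, where $\nu=\Omega(1)$;*

(b) *$|\langle w_i,w_j\rangle|\le\beta$ for all $i\ne j$, where $N\beta=o(1)$;*

(c) *$\sigma=\Omega(1)$;*

(d) *$\sum_i(\gamma_i-\gamma_{\max})^2\le r^2$ and $r/\nu\le(1-\alpha)\rho$;*

(e) *$N<d$.*

We will use the elementary inequality

$$\|x-\Pi x\|\le\|Ax\|/\sigma\le\sqrt d\,\|Ax\|_\infty/\sigma. \tag{3.2}$$

Yu's assumption implies ours. It is phrased with approximate projections of the $v_i$, which by (3.2) are within $O(d^{-9/2})$ of the $w_i$. Its part (a) therefore gives ours with $\nu^2=V_{\min}^2/2-d^{-4}$, where $V_{\min}\le\min_i\|v_i\|$ is a positive constant. Its part (b) gives ours after adding $d^{-4}$ to $\beta$. Its part (d) has the larger quantity $2r/V_{\min}$ in place of $r/\nu$.

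Yu also suggests replacing the factor $1/2$ in (a) by $p/d$. Any constant $\kappa\in(0,1)$ is covered by $\nu^2=\kappa V_{\min}^2-d^{-4}$, with the matching factor $1/\kappa$ in place of $2$ in (d). For $\kappa>1/4$, part (d) may even be left unchanged.

A single norm keeps track of both the ball and the barrier:

$$\|x\|_*=\max\Big\{\|x\|,\ \frac{d^5\|Ax\|_\infty}{1+u_F}\Big\}.$$

Note that $\|x\|_*=O(d^{11/2})\|x\|$. Call $x$ *safe* if $\|x\|_*<\rho$. A safe point lies in $\mathbb B$ and satisfies $d^5\|Ax\|_\infty-1<l_F$, so a query there returns a $v_i$ for which $f_i(x)$ is largest. By (d),

$$\|x\|_*\le r/\nu+o(1)\quad\Longrightarrow\quad x\text{ is safe}. \tag{3.3}$$

Like [Yu], we need a memory-constrained projection $P$. We use Kaczmarz's method with the maximum-residual rule, whose convergence argument is standard (see [NS+]). Set $P(0)=0$. For $z\neq0$, start from $y=z$. As long as a query at $y/\|y\|$ returns a multiple of a row $a$, update

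$$y\leftarrow y-\langle a,y\rangle a/\|a\|^2.$$

The final $y$ is $P(z)$. Rows are recognized by their length, since $\|d^5a\|\ge d^5\sigma$. All bounds below hold however ties are broken in each run of $P$.

**Lemma 2.** *Under Assumption 1, let $\|z\|\le d\|\Pi z\|$. Then computing $P(z)$ takes $O(d^2\log d/\sigma^2)$ queries, and*

$$\|P(z)\|_*=\|P(z)\|,\qquad\|P(z)-\Pi z\|=O(d^{-9/2})\|\Pi z\|.$$

*Proof.* Assume $z\ne0$. An update preserves $\Pi y=\Pi z$ and lowers $\|y-\Pi y\|^2$ by $\|Ay\|_\infty^2/\|a\|^2$. By (3.2), this is a fraction $\Omega(\sigma^2/d^2)$ of its value. If the loop has not already stopped, then after $O(d^2\log d/\sigma^2)$ updates we have $\|y-\Pi y\|\le d^{-6}\|\Pi z\|\le d^{-6}\|y\|$. At that point $d^5\|Ay\|_\infty/\|y\|=O(d^{-1/2})<1+l_F$, so it stops.

The last query returns some $v_i$, so $d^5\|Ay\|_\infty\le(1+u_F)\|y\|$. This is the first identity. With (3.2) it gives $\|y-\Pi z\|=O(d^{-9/2})\|y\|$, and hence also $\|y\|\le2\|\Pi z\|$. □

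Define

$$u_i=\frac{v_i}{\|P(v_i)\|^2},\qquad Q(b)=P\Big(\sum_ib_iu_i\Big)\quad(b\in\mathbb R^N),\qquad\theta=N\Big(\frac\beta{\nu^2}+d^{-4}\Big)=o(1).$$

The next lemma says that $Q$ is an approximate right inverse of $V$. Its first half is the near-orthogonality computation that also underlies Lemma 2 of [Yu].

**Lemma 3.** *Under Assumption 1, every $b\in\mathbb R^N$ satisfies*

$$\|Q(b)\|_*\le(1+o(1))\|b\|/\nu,\qquad\|VQ(b)-b\|_\infty\le\theta\|b\|/\sqrt N.$$

*Each call to $P$ involved takes $O(d^2\log d/\sigma^2)$ queries.*

*Proof.* Lemma 2 applies to each $v_i$. Hence $z=\sum_ib_iu_i$ equals $\sum_ic_iv_i$ with $c_i=(1+O(d^{-9/2}))\,b_i/\|w_i\|^2$. The cross terms in $\|\sum_ic_iw_i\|^2$ total at most $N\beta\|c\|^2=o(\|b\|^2)$ in absolute value, so

$$\|\Pi z\|^2=(1+o(1))\sum_i b_i^2/\|w_i\|^2.$$

Thus $\|\Pi z\|=\Theta(\|b\|)$, while $\|z\|=O(\sqrt N\|b\|)$. So Lemma 2 applies to $z$ and gives the first bound. It also gives

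$$\langle v_i,Q(b)\rangle=b_i+\sum_{j\ne i}b_j\frac{\langle w_i,w_j\rangle}{\|w_j\|^2}+O(d^{-9/2})\|b\|.$$

By Cauchy–Schwarz, the sum has absolute value at most $\sqrt N\beta\|b\|/\nu^2$. □

### 3.1. Initializing the stepping point

The only earlier proof we know is that of [Yu]. It drives one point toward $\{f_1=\dots=f_N\}$, querying that same point to discover gradients and projecting it again whenever it meets the barrier. These projections disturb the values $f_i$. Controlling them takes a count of the projections, two phases, and two inductions carrying three and five statements. The usefulness of a balanced point is also noted by Blanchard [Bl, §3.1], who observes that random queries near it reveal all the gradients.

We separate the two tasks. A coarse procedure, restarted from the origin each time, lists the gradients. It rests on Yu's idea of pushing the pieces already seen below the others. The list then feeds Jacobi's iteration for an arbitrary system $Vx=b$. Only the corrections are projected, so the projection error shrinks with the residual and the triangle inequality controls the barrier.

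> **Scan.** Set $z=0$ and $\delta=3\theta\nu/\sqrt N$. Repeat $N$ times:
>
> 1. $y\leftarrow P(z)$ and $(v,f)\leftarrow\mathrm{Query}(y)$.
> 2. $\gamma\leftarrow\langle v,y\rangle-f$ and $u\leftarrow v/\|P(v)\|^2$. Report $(v,\gamma,u)$.
> 3. $z\leftarrow z-(\gamma_{\max}-\gamma+\delta)u$.

**Lemma 4.** *Under Assumption 1, Scan reports each triple $(v_i,\gamma_i,u_i)$ exactly once.*

*Proof.* Suppose that the indices reported so far are distinct and form a set $S$ with $|S|<N$. Then $y=Q(b)$, where $b_i=\gamma_i-\gamma_{\max}-\delta$ for $i\in S$ and $b_i=0$ otherwise. By (d), $\|b\|\le r+3\theta\nu\le\nu$. By Lemma 3 and (3.3), $y$ is safe and $\|Vy-b\|_\infty\le\delta/3$. Therefore

$$f_i(y)\le-\gamma_{\max}-2\delta/3\quad(i\in S),\qquad f_i(y)\ge-\gamma_{\max}-\delta/3\quad(i\notin S).$$

So the next index lies outside $S$. □

One preliminary scan lets us store the $N$ offsets. We number the gradients by increasing offset, so that later scans can identify the index of each triple they report.

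> **Solve$(b,m)$.** Set $x=0$. Repeat for $m$ rounds:
>
> 1. Run Scan, and accumulate $g=\sum_i(b_i-\langle v_i,x\rangle)u_i$ as the triples arrive.
> 2. $x\leftarrow x+P(g)$.
>
> Return $x$.

**Theorem 5.** *Under Assumption 1, for all $b\in\mathbb R^N$ and $m\ge1$, the point $x=\mathrm{Solve}(b,m)$ satisfies*

$$\|x\|_*\le(1+o(1))\|b\|/\nu,\qquad\|Vx-b\|_\infty\le\theta^m\|b\|/\sqrt N.$$

*It is computed with $O(mNd^2\log d/\sigma^2)$ queries and $O(d)$ stored numbers.*

In particular, for $b_i=\gamma_i-\gamma_{\max}$ and every $m\ge1$,

$$|f_i(x)+\gamma_{\max}|\le\frac{r\theta^m}{\sqrt N},\qquad\|x\|\le(1+o(1))\frac r\nu,\qquad\|Ax\|_\infty\le\Big(1-\frac\alpha2\Big)\frac{1+l_F}{d^5}. \tag{3.4}$$

So our iteration has the properties that Theorems 3 and 4 of [Yu] establish for the iteration used there. Every round lists all gradients, the iterates keep a uniform margin from the barrier, and the values $f_i$ equalize geometrically. In Yu's parameters our ratio is $\theta=2N\beta/V_{\min}^2+O(Nd^{-4})$, compared with $7N\beta/V_{\min}^2$.

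Since $b$ is arbitrary, we can do more than equalize the values. Among the lines $t\mapsto2it-i^2$, the highest at $t=k$ is the one with $i=k$. This is the parabola lifting familiar from Voronoi diagrams [ES]. We make the $f_i$ follow these lines along a segment $x+th$. The last step of Algorithm 1 serves only to record $x$ and $h$ in a single point.

> **Algorithm 1: Computing $x_s$.** Input: $N,\beta,\nu,\gamma_{\max}$.
>
> 1. Run Scan and store the offsets. Set $m=\lceil4\log d/\log(1/\theta)\rceil$.
> 2. $x\leftarrow\mathrm{Solve}(b,m)$, where $b_i=\gamma_i-\gamma_{\max}-i^2d^{-3}$.
> 3. $h\leftarrow\mathrm{Solve}(b',m)$, where $b'_i=2id^{-3}$.
> 4. Output $x_s=\mathrm{rd}(x)+d^{-7}h$.

> **Algorithm 2: Reading the gradients.** Input: $N,x_s$.
>
> 1. $h\leftarrow d^7(x_s-\mathrm{rd}(x_s))$.
> 2. For $k=1,\dots,N$, query $\mathrm{rd}(x_s)+kh$ and output the gradient.

**Theorem 6 (main theorem).** *Under Assumption 1, Algorithm 1 stores $O(d)$ real numbers, makes*

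$$O(mNd^2\log d/\sigma^2)=O\big(Nd^2\log^2d/\sigma_{\min}^2(A)\big)$$

*queries, and outputs a safe point $x_s$. From $x_s$, Algorithm 2 obtains all $N$ gradients in exactly $N$ queries, and its $k$th query returns $v_k$.*

### 3.2. Verification of Assumption 1 for the class of Marsden et al.

In [MSSV], up to an overall scaling of $F$, we have $p=\lfloor d/2\rfloor$, and the entries of $A$ and of the vectors $\sqrt d\,v_i$ are independent uniform signs. The offsets are $\gamma_i=i\gamma$, where $\gamma\ge20\sqrt{\log d/d}$ and $N\le(32\gamma)^{-2/3}$. In particular, $N\le d^{1/3}$. If $N=1$, a query at the origin returns the only gradient.

**Lemma 7.** *For this class with $N\ge2$, with probability $1-o(1)$ we have $\sigma=\Omega(\sqrt d)$, and Assumption 1 holds with*

$$\nu=\tfrac12,\quad\beta=2\sqrt{\log d/d},\quad r=\tfrac1{32},\quad\alpha=\tfrac12,\quad l_F=-\tfrac34,\quad u_F=1.$$

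*On this event, Algorithm 1 makes $O(Nd\log d)$ queries.*

*Proof.* (a) Given $A$, the variable $\|w_i\|^2=v_i^T\Pi v_i$ has mean $\mathrm{tr}(\Pi)/d\ge1/2$ and variance $2d^{-2}\sum_{k\ne l}\Pi_{kl}^2\le2/d$. By Chebyshev's inequality and a union bound, (a) fails with probability at most $32N/d=o(1)$.

(b) If $\|g\|\le1$ and $g$ is independent of $v_i$, Hoeffding's inequality gives $\mathbb P(|\langle v_i,g\rangle|>\beta)\le2e^{-d\beta^2/2}=2d^{-2}$. Take $g=w_j$ and $g=v_j$ for all $j\ne i$. With probability $1-o(1)$, all the corresponding $|\langle w_i,w_j\rangle|$ and $|\langle v_i,v_j\rangle|$ are at most $\beta$. Also $N\beta=O(d^{-1/6}\sqrt{\log d})$.

(c) The Bai–Yin theorem [BY] states that, for a $p\times d$ matrix with i.i.d. entries of mean zero, variance one and finite fourth moment, $\sigma_{\min}/\sqrt d\to1-\sqrt y$ almost surely when $p/d\to y\in(0,1)$. Here $y=1/2$.

(d) We have $\sum_i(\gamma_i-\gamma_{\max})^2\le N^3\gamma^2\le32^{-2}$. Since $N\ge2$, also $\gamma<1/90$. Hence on $\mathbb B$,

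$$1\ge\max_if_i\ge\frac{f_1+f_2}2\ge-\sqrt{\frac{1+\beta}2}-\frac{3\gamma}2\ge-\frac34.$$

Thus $\rho=1/8$ and $r/\nu=(1-\alpha)\rho$.

Part (e) and the normalizations are immediate. Finally, $\theta=O(d^{-1/6}\sqrt{\log d})$, so $m=O(1)$ in Theorem 6. □

### 3.3. Proof of Theorems

*Proof of Theorem 5.* Let $x^{(t)}$ be the iterate after $t$ rounds, and let $b^{(t)}=b-Vx^{(t)}$. By Lemma 4,

$$x^{(t+1)}=x^{(t)}+Q(b^{(t)}),\qquad b^{(t+1)}=b^{(t)}-VQ(b^{(t)}).$$

Lemma 3 gives $\|b^{(t+1)}\|\le\sqrt N\|b^{(t+1)}\|_\infty\le\theta\|b^{(t)}\|$, which proves the residual bound. It also gives

$$\|x^{(m)}\|_*\le\sum_{t<m}\|Q(b^{(t)})\|_*\le\frac{1+o(1)}{1-\theta}\cdot\frac{\|b\|}\nu.$$

A round makes $N$ direct queries and $2N+1$ calls to $P$, whose cost is bounded in Lemma 3. It stores $O(1)$ vectors and $O(N)$ further numbers. □

*Proof of Theorem 6.* The query and memory bounds follow from Theorem 5, since $\theta=o(1)$ gives $m=O(\log d)$.

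As $N<d$, we have $\|b\|\le r+d^{-1/2}$ and $N\|b'\|\le2d^{-1/2}$. By Theorem 5,

$$\|x\|_*\le r/\nu+o(1),\qquad N\|h\|_*=o(1).$$

In particular $\|h\|_\infty<1/2$, so $\mathrm{rd}(x_s)=\mathrm{rd}(x)$ and Algorithm 2 recovers $h$. Rounding moves $x$ by at most $d^{-13/2}$ in Euclidean norm, hence by $O(1/d)$ in $\|\cdot\|_*$. By (3.3), $x_s$ and all the query points $x_k=\mathrm{rd}(x)+kh$ are safe.

Since $\theta^m\le d^{-4}$, the residual bound of Theorem 5 yields

$$f_i(x_k)=b_i+kb'_i-\gamma_i+O(d^{-4})=-\gamma_{\max}+d^{-3}\big(k^2-(i-k)^2+O(1/d)\big).$$

The unique maximizing index is $i=k$, so the query at $x_k$ returns $v_k$. □

**Remark 8 (Yu's read-out rule; not needed above).** In [Yu], the gradients are read from a nearly balanced point by repeating $(v,f)\leftarrow\mathrm{Query}(x)$ and $x\leftarrow x-(f-T)v/\|v\|^2$, for a target $T$ slightly below the common value. The proof is omitted there. This rule also works from our point (3.4), provided that $N\max_{i\ne j}|\langle v_i,v_j\rangle|=o(1)$, as holds with high probability in §3.2.

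Indeed, $O(\log d)$ rounds give $|f_i(x)+\gamma_{\max}|\le\varepsilon:=d^{-8}$ for all $i$. Set $T=-\gamma_{\max}-2\varepsilon$. Suppose that fewer than $N$ steps have been made, each with $|f-T|\le4\varepsilon$. The point has moved by $O(d^{-7})$, so it is still safe. Steps along other gradients have changed each $f_i$ by $o(\varepsilon)$ in total. Thus $f_i-T=o(\varepsilon)$ for the indices already seen, and $f_i-T\in[\varepsilon/2,4\varepsilon]$ for the rest. The next gradient is therefore new, and the induction continues.

Assumption 1 alone does not suffice for that rule. Let $A$ have rows $\sqrt d\,e_j$ for $j>d/2$, and take $N=3$, $\gamma_i=i/d$, and

$$v_1=(e_1+e_d)/\sqrt2,\qquad v_i=(e_i-e_d)/\sqrt2\quad(i=2,3).$$

Assumption 1 holds with $\beta=0$. Start at an exactly balanced point and break ties toward the smaller index. Up to a common factor, the values $f_i-T$ evolve as $(1,1,1)\to(0,\frac32,\frac32)\to(\frac34,0,\frac34)$, so the third query returns $v_1$ again. Theorem 6 requires no bound on $\langle v_i,v_j\rangle$ and covers this example.

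## References

[BY] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21 (1993), 1275–1294.

[Bl] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

[ES] H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete Comput. Geom.* 1 (1986), 25–44.

[MSSV] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT* 2022. arXiv:2203.15260.

[NS+] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke and A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. *UAI* 2016.

[Yu] J. Yu. Draft: Fast access to all gradients in N iterations. Manuscript.
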